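\documentclass[12pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand\cN{\mathcal N}
\newcommand\cR{\mathcal R}
\newcommand\cK{\mathcal K}
\newcommand\cS{\mathcal S}
\newcommand\cL{\mathcal L}
\newcommand\EE{\mathbb E}
\newcommand\eps{\varepsilon}
\newcommand\nor[2]{\|#1\|_{#2}}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\Op{Op}
\DeclareMathOperator\re{Re}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{hypo}{Assumption}

\title{Global controllability with polynomial cost for the cubic Schr\"odinger equation on compact manifolds of dimension 3 under geometric control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

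\begin{abstract}
We consider the cubic Schr\"odinger equation, focusing or defocusing, on an arbitrary compact Riemannian manifold of dimension $3$ without boundary. The control acts on an open set satisfying the geometric control condition. We show that, for $R\geq1$, two states of $H^1$ norm at most $R$ can be joined in any time $T>0$ by a control of size at most $C(R+1/T)^\kappa$ in $L^\infty([0,T],H^1)$, where $\kappa$ is an absolute exponent. The cost is at least $R/T$, so its growth is indeed polynomial. For the linear equation, no bound polynomial in $1/T$ holds unless the control region is dense. The proof uses random waves to multiply the solution by an oscillating phase, and a damping term to absorb the result.
\end{abstract}

{\bf Key words.} Controllability, Cost of fast controls, Nonlinear Schr\"odinger equation, Geometric control condition, Random waves

\vspace{0.2cm}{\bf AMS subject classifications.} 93B05, 35Q55, 93C20, 58J40

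\tableofcontents

\section*{Introduction}

Let $M$ be a smooth, compact, connected Riemannian manifold of dimension $3$ without boundary, and let $\omega\subset M$ be open. This article is about the size of the controls $g$, supported in $\omega$, that are needed to steer the equation
\begin{equation}\label{nls}
\left\{\begin{array}{rcl}
i\partial_tu+\Delta u&=&\sigma|u|^2u+g\quad\text{on }[0,T]\times M,\\
u(0)&=&u_0\in H^1(M).
\end{array}\right.
\end{equation}
Here $\sigma=1$ (defocusing case) or $\sigma=-1$ (focusing case). The associated energy is
\[
E(u)=\frac12\int_M|\nabla u|^2+\frac\sigma4\int_M|u|^4 .
\]

Global controllability of the defocusing equation was obtained on compact surfaces by B.~Dehman, P.~G\'erard and G.~Lebeau \cite{DGL}, and in dimension $3$ by C.~Laurent \cite{Lau}. Theorem 0.1 of \cite{Lau} joins two states of norm at most $R$ in a large time $T(R)$, with a control bounded by a constant $C(R)$. Both quantities come from a compactness argument. That theorem has three hypotheses: geometric control, unique continuation, and a bilinear Strichartz estimate, which holds on flat tori, $S^3$ and $S^2\times S^1$.

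C.~Loyola \cite{Loy} removed the unique continuation hypothesis on these manifolds. On tori, for particular regions $\omega$, K.~Le Balc'h and J.~Martin \cite{LM} proved a quantitative stabilization result and deduced a bound for $T(R)$. Recently, J.~Niu and S.~Xiang \cite{NX} proved global controllability in arbitrary time in $L^2$ on the circle. Their main theorem does not estimate the control.

We keep only the first hypothesis of \cite{Lau}. The metric, the sign $\sigma$ and the time are arbitrary, and, which is the main point, the cost is polynomial.

\begin{theorem}\label{main}
There is an absolute constant $\kappa$ with the following property. Let $\omega\subset M$ satisfy Assumption \ref{gcc} below and let $\sigma=\pm1$. There exists $C=C(M,\omega)$ such that for all $T>0$, $R\geq1$ and $u_0,u_1\in H^1(M)$ with
\[
\nor{u_0}{H^1}\leq R,\qquad\nor{u_1}{H^1}\leq R,
\]
one can find $g\in C([0,T],H^1)$, supported in $[0,T]\times\omega$, with
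\[
\nor g{L^\infty([0,T],H^1)}\leq C\Big(R+\frac1T\Big)^\kappa,
\]
for which \eqref{nls} has a unique solution $u\in C([0,T],H^1)$, and $u(T)=u_1$.
\end{theorem}

In the focusing case, existence up to time $T$ is part of the conclusion. In the setting of \cite{Lau}, uniqueness shows that $u$ is the solution in Bourgain spaces considered there. Thus Theorem \ref{main} contains Theorem 0.1 of that paper. Our only assumption is the one under which G.~Lebeau \cite{Leb} controlled the linear equation.

\begin{hypo}\label{gcc}
Geometric control: for some $T_0>0$, each geodesic segment of length $T_0$ meets $\omega$.
\end{hypo}

We have not computed $\kappa$, and the value given by the proof is large. The next statement shows that some power of $R/T$ is necessary, and that the polynomial bound is an effect of the nonlinearity.

\begin{theorem}\label{lower}
Let $\omega$ be any open set. Consider controls $g\in L^\infty([0,T],H^1)$ supported in $[0,T]\times\overline\omega$ for which a solution in $C([0,T],H^1)$ goes from $u_0$ to $0$, and write $\|g\|$ for their norm.
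\begin{enumerate}
\item If $u_0$ is a constant of $H^1$ norm $R$, then $\|g\|\geq R/T$.
\item If $\sigma=1$ and $u_0$ is not supported in $\overline\omega$, then $\|g\|\geq c(u_0)T^{-3/2}$ for small $T$.
\item For the linear equation $(\sigma=0)$, if $u_0$ is not supported in $\overline\omega$, then $\|g\|\geq c_n(u_0)T^{-n}$ for every $n$ and every $T\leq1$.
\end{enumerate}
\end{theorem}

Under Assumption \ref{gcc} and for $T\leq1\leq R$, the worst cost on the ball of radius $R$ therefore lies between $R/T$ and $C(R/T)^\kappa$. The third point is an elementary form of a result of L.~Miller \cite{Mil}, who showed that the linear cost in $L^2$ is at least $e^{c/T}$ for small $T$ when $\overline\omega\neq M$.

Let us describe the proof. Under geometric control, high frequencies reach $\omega$ quickly and are cheap to absorb. The exponential cost is due to low frequencies. We send from $\omega$ a strong wave $v$ of very high frequency, and remove it when it comes back to $\omega$. Through the cubic term, it acts on the rest of the solution as the real potential $2\sigma|v|^2$, and so multiplies the state by a phase $e^{-i\Phi}$. If $\Phi$ oscillates enough, the new state has almost no low frequencies.

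On a general manifold, both $v$ and the new state may focus on caustics, and uniform bounds are lost there. We avoid this by two random choices. The wave $v$ is a Gaussian superposition of wave packets. The phase $\Phi$ is a Gaussian field, at a much lower frequency, taken among the phases that such waves can produce. A stability estimate with polynomial constants (Proposition \ref{stab}) replaces Gronwall's lemma for both waves. Finally, a preliminary control takes the data from $H^1$ to $H^2$, so that uniform well-posedness in $H^1$ is never needed.

Several ideas come from earlier work. The use of a high frequency wave, emitted and recovered in $\omega$, to change the phase of the solution is due to Niu and Xiang \cite{NX} on the circle. It is a form of the return method of J.-M.~Coron \cite{Cor}. We also follow their order of operations: regularisation, approximate control, local control. Fast multiplication by a phase appears in bilinear control, see A.~Duca and V.~Nersesyan \cite{DN}. The smoothing effect of a first order damping is due to L.~Aloui \cite{Alo}. We derive it with a multiplier in the manner of S.~Doi \cite{Doi}, and combine it with the Strichartz estimates of N.~Burq, P.~G\'erard and N.~Tzvetkov \cite{BGT} as in G.~Staffilani and D.~Tataru \cite{ST}. Section \ref{sreg} is a nonlinear counterpart of the cheap smoothing control of \cite{Mil}. Logarithmic bounds for random waves are classical, see \cite{BL}, and the last step adapts the forward and backward damping argument of D.~Russell \cite{Rus}.

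\bigskip

Throughout, $C$ and $c$ are positive constants depending on $(M,\omega)$ and on the fixed indices involved. A parameter is called \emph{large} if it exceeds such a constant. For large $K$, we write $K^{O(1)}$ for $K^n$ with an absolute exponent $n$, which may vary from line to line. We set
\[
L=i\partial_t+\Delta,\qquad\cN(u)=\sigma|u|^2u,\qquad\cN'(w)z=\sigma(2|w|^2z+w^2\bar z),\qquad(f,f')=\re\int_Mf\overline{f'} .
\]

\section{Some properties of the function spaces}

Let $\Lambda=(1-\Delta)^{1/2}$ and $\nor us=\nor{\Lambda^su}{L^2}$. Let $(e_j)$ be a real orthonormal basis with $\Lambda e_j=\Lambda_je_j$. By Weyl's law, $\sum\Lambda_j^{-4}<\infty$. We write $\Pi_N=\mathbf 1_{\Lambda\leq N}$, and we let $(P_N)$, with $N\geq1$ dyadic, be a smooth Littlewood--Paley partition for $\Lambda$. The Besov space $B^s=B^s_{6,2}$ has the norm
\[
\nor u{B^s}^2=\sum_NN^{2s}\nor{P_Nu}{L^6}^2 .
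\]
On a time interval $I$, we abbreviate $L^p(I,H^s)$ to $L^pH^s$ and define
\[
X^s=L^\infty H^s\cap L^2H^{s+1/2}\cap L^2B^s .
\]
We use the Bernstein inequalities
\begin{equation}\label{bern}
\nor{\Pi_Nu}{C^j}\leq CN^{j+3/2}\nor u0,\qquad
\nor{P_Nu}{L^p}\leq CN^{1/2-3/p}\nor{P_Nu}{L^6}\quad(6\leq p\leq\infty),
\end{equation}
the second one being uniform in $p$, and the usual product laws
\begin{gather}
\nor{fu}s\leq C\nor f2\nor us\qquad(|s|\leq2),\label{alg}\\
\nor{u^2}s+\nor{|u|^2}s\leq C\nor u{L^3}\nor u{B^s},\qquad
\nor{\cN(u)}s\leq C\nor u{L^6}^2\nor u{B^s}\qquad(s>0).\label{prod}
\end{gather}
Also $\nor{\cN(u)}s\leq C\nor u{L^\infty}^2\nor us$ for $s\geq0$. Summing the bound $\nor{P_Nu}{L^6}\leq C\min(N^{1/2}\nor u{1/2},N^{-1/2}\nor u{B^{1/2}})$ gives
\begin{equation}\label{interp}
\nor u{L^6}^2\leq C\nor u{1/2}\nor u{B^{1/2}},\qquad
\nor u{L^4L^6}^2\leq C\nor u{L^\infty H^{1/2}}\nor u{L^2B^{1/2}} .
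\end{equation}

\begin{lemma}\label{stri}
Let $I=[t_0,t_1]$ have length at most $1$ and let $Lu=F+F'$ on $I$. Then
\[
\nor u{L^2B^s}\leq C\big(\nor{u(t_0)}s+\nor u{L^2H^{s+1/2}}+\nor F{L^2H^{s-1/2}}+\nor{F'}{L^1H^s}\big).
\]
\end{lemma}

\begin{proof}
The endpoint semiclassical Strichartz estimate of \cite[Section 2]{BGT} states that $\nor{e^{it\Delta}P_Nf}{L^2(J,L^6)}\leq C\nor{P_Nf}0$ when $|J|\leq1/N$. For such an interval $J\subset I$ and any $t_J\in J$, Duhamel's formula gives
\[
\nor{P_Nu}{L^2(J,L^6)}\leq C\big(\nor{P_Nu(t_J)}0+N^{-1/2}\nor{P_NF}{L^2(J,L^2)}+\nor{P_NF'}{L^1(J,L^2)}\big).
\]
If $N|I|\leq1$, take $J=I$ and $t_J=t_0$. Otherwise cut $I$ into intervals of length between $1/(2N)$ and $1/N$, and choose $t_J$ with $\nor{P_Nu(t_J)}0^2\leq2N\nor{P_Nu}{L^2(J,L^2)}^2$. Square, multiply by $N^{2s}$, and sum over $J$ and $N$, using Minkowski's inequality for $F'$.
\end{proof}

\section{Existence of solutions with source and damping term}

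\subsection{Nonlinear equation in $H^1$}

The following argument is that of \cite{BGT}, with a source term added. We write $E'(u)=-\Delta u+\cN(u)$.

\begin{prop}\label{cauchy}
Let $I$ be a compact interval and $g\in L^\infty(I,H^1)$. A solution $u\in L^\infty(I,H^1)$ of $Lu=\cN(u)+g$ is determined by its value at one time, belongs to $C(I,H^1)$, and satisfies
\begin{equation}\label{energy}
\frac d{dt}E(u)=(E'(u),-ig).
\end{equation}
For $\beta\in C(I,C^\infty(M))$, the equation $Lu=\cN(u)+g-i\beta u$ has a local solution in this class for all data in $H^1$. It can be continued as long as it is bounded in $H^1$.
\end{prop}

\begin{proof}
Since $\cN(u)\in L^\infty L^2$, Lemma \ref{stri} gives $u\in L^2B^{1/2}$. By \eqref{bern}, $\nor u{L^{2p}}^2\leq Cp\nor u{B^{1/2}}^2$ for $p\geq3$. Let $y=\nor{u-u'}0^2$, where $u'$ is another solution. H\"older's inequality and the bound in $L^6$ yield $|y'|\leq p\,m(t)y^{1-3/(2p)}$, with $m\in L^1$ independent of $p$. If $y(t_0)=0$, then $y(t)\leq|\frac32\int_{t_0}^tm|^{2p/3}$. Letting $p\to\infty$ gives $y=0$ near $t_0$, hence on $I$.

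The Galerkin approximations $Lu_N=\Pi_N(\cN(u_N)+g-i\beta u_N)$ satisfy \eqref{energy} with $g$ replaced by $\Pi_N(g-i\beta u_N)$. As long as $\nor{u_N}1\leq K$, the functions $E(u_N)$ and $u_N\in H^{-1}$ are Lipschitz in time, uniformly in $N$. By interpolation $u_N$ is uniformly H\"older continuous in $L^4$. So $\nor{u_N}1$ has a modulus of continuity independent of $N$. This gives a uniform bound for a time depending on the data only through their norm, and a solution by compactness.

For $\beta=0$, weak lower semicontinuity gives $E(u(t))\leq E(u(t_0))+\int_{t_0}^t(E'(u),-ig)$. By uniqueness, this holds for every solution and all nearby times $t_0,t$, in either order. This proves \eqref{energy}. Hence $\nor u1$ is continuous, and $u$, which is weakly continuous, is continuous in $H^1$. The case $\beta\neq0$ follows by including $-i\beta u$ in the source.
\end{proof}

\subsection{Damped equation with a potential}

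From here to the end of Section \ref{sglob}, Assumption \ref{gcc} is in force. By compactness, it holds for an open set $\omega_0\Subset\omega$. Fix $a\in C_0^\infty(\omega,[0,1])$ equal to $1$ near $\overline{\omega_0}$, and set
\[
A=a\Lambda a\geq0 .
\]
Let $\phi_t$ be the unit speed geodesic flow on $S^*M$ and $\mathcal X$ its generator. The function $q=T_0^{-1}\int_0^{T_0}(T_0-t)\,a^2\circ\phi_t\,dt$ satisfies
\begin{equation}\label{escape}
\mathcal Xq+a^2=\frac1{T_0}\int_0^{T_0}a^2\circ\phi_t\,dt\geq c>0 .
\end{equation}
We extend $q$ as a symbol homogeneous of degree $0$.

Below, $k\geq2$ is an absolute integer, large enough for the finitely many estimates of pseudodifferential calculus used in Lemmas \ref{lin} and \ref{wave}.

\begin{lemma}\label{lin}
Let $I=[t_0,t_1]$ have length at most $1$. Let $\gamma\in C(I,[0,1])$, let $W\in C(I,C^\infty)$ be real, and let $w\in C(I,H^2)$ with $\nor w{L^2H^2}\leq1$. Set $P=1+\nor W{L^1C^k}$. For $0\leq s\leq2$, consider the forward Cauchy problem for
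\[
Lz+i\gamma Az-Wz-\cN'(w)z=F+F',
\]
and put $d_s=\nor{z(t_0)}s+\nor F{L^2H^{s-1/2}}+\nor{F'}{L^1H^s}$. It is well posed in $H^s$ in the two following cases.
\begin{enumerate}
\item[(a)] If $F=0$, then $\nor z{L^\infty H^s}\leq CP^2d_s$.
\item[(b)] If $\gamma\equiv1$, then $\nor z{X^s}\leq CP^4d_s$. For $0\leq s\leq3/2$, the propagator from time $t'$ to time $t>t'$ maps $H^s$ to $H^{s+1/2}$ with norm at most $CP^8(t-t')^{-1/2}$.
\end{enumerate}
When $W=w=0$, all this holds for every real $s$.
\end{lemma}

\begin{proof}
The operator $\Lambda^sA\Lambda^{-s}-A$ has order $0$, so $(\Lambda^sAz,\Lambda^sz)\geq-C\nor zs^2$. Since $W$ is real, it enters $\frac d{dt}\nor zs^2$ only through $[\Lambda^{2s},W]$. Its contribution is at most $C\nor W{C^k}\nor zs\nor z{s-1}$, and vanishes for $s=0$. That of $w$ is at most $C\nor w2^2\nor zs^2$. Gronwall's lemma gives (a) successively for $s=0$, $s\leq1$ and $s\leq2$. Existence follows by Galerkin's method when $W=w=0$, and the other terms are bounded perturbations.

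For (b), we may assume by density that the data and $w$ are smooth. Take a self-adjoint operator $Q_s$ with principal symbol $e^{-q}|\xi|^{2s}$, such that $(Q_sz,z)$ is equivalent to $\nor zs^2$. The operator $i[-\Delta,Q_s]-AQ_s-Q_sA$ has principal symbol $-2e^{-q}(\mathcal Xq+a^2)|\xi|^{2s+1}$. By \eqref{escape} and G\aa rding's inequality,
\begin{multline*}
\frac d{dt}(Q_sz,z)+c\nor z{s+1/2}^2\leq C(1+\nor w2^2)\nor zs^2+C\nor F{s-1/2}^2\\
+C\big(\nor{F'}s+\nor W{C^k}\nor z{s-1}\big)\nor zs .
\end{multline*}
So $m_s=\nor z{L^\infty H^s}+\nor z{L^2H^{s+1/2}}$ satisfies $m_s\leq Cd_s+CP\nor z{L^\infty H^{s-1}}$. The plain $L^2$ estimate, in which $W$ does not appear, reads $\nor z{L^\infty L^2}^2\leq Cd_0m_0$. Together these give $m_0\leq CP^2d_0$ and $\nor z{L^\infty L^2}\leq CPd_0$. Hence $m_s\leq CP^3d_s$ for $s\leq2$.

Lemma \ref{stri} now bounds the $L^2B^s$ norm, with $Az$ placed in $L^2H^{s-1/2}$ and $Wz+\cN'(w)z$ in $L^1H^s$. For the propagator, choose a time in $[t',t]$ at which $\nor z{s+1/2}^2$ does not exceed its mean, and apply the $H^{s+1/2}$ estimate from that time on.
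\end{proof}

We denote by $S(t)=e^{t(i\Delta-A)}$ the propagator for $\gamma=1$ and $W=w=0$.

\begin{corollary}\label{local}
Let $\gamma,W,P$ be as above, $K\geq1$, $\nor{w_0}2\leq K$ and $|I|\leq cP^{-6}K^{-2}$. The equation $Lw+i\gamma Aw=Ww+\cN(w)$, $w(t_0)=w_0$, has a solution in $C(I,H^2)$, and
\[
\nor w{L^\infty H^2}\leq CP^2\nor{w_0}2,\qquad
\big\|w(t_1)-e^{-i\int_IW\,dt}w_0\big\|_0\leq CP^6K^3|I| .
\]
\end{corollary}

\begin{proof}
The first bound follows from (a) and \eqref{alg} by contraction. For the second, the time derivative of $e^{i\int_{t_0}^tW}w$ has $L^2$ norm at most $C(\nor w2+\nor w2^3)$.
\end{proof}

We say that $u_0$ is \emph{steered to $u_1$ in time $\tau$ at cost $K$} if the two states are joined by a solution of \eqref{nls} in $C([0,\tau],H^1)$, whose control $g\in C([0,\tau],H^1)$ is supported in $\supp a$, vanishes at $t=0$ and $t=\tau$, and has norm at most $K$. Such controls can be concatenated.

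With $W=0$, Corollary \ref{local} describes the control $g=-i\gamma Au$. Taking $\gamma$ affine from $0$ to $1$, or from $1$ to $0$, will be called \emph{switching the damping on} or \emph{off}.

\section{Regularisation by the control}\label{sreg}

\begin{prop}\label{reg}
There is an absolute exponent $n$ such that, if $R\geq1$ and $\mu\geq CR^n$, every $u_0$ with $\nor{u_0}1\leq R$ can be steered, in time at most $C/\mu$ and at cost $C\mu R$, to a state of $H^2$ norm at most $C\mu R$.
\end{prop}

\begin{proof}
Let $\ell\geq4$ be a constant, to be chosen in Step 4. In this proof, $\lesssim$ hides a factor $C_\ell R^{n'}$ with $n'$ absolute. Set
\[
\mu_j=2^j\mu,\qquad\delta_j=4^{-j}R,\qquad t_0=0,\qquad t_{j+1}=t_j+\ell/\mu_j .
\]
Then $t_j\to\tau=2\ell/\mu$. Fix $\psi\in C_0^\infty((0,\ell),[0,1])$ equal to $1$ on $[1,\ell-1]$.

We construct $u=w+r$, starting from $w(0^-)=0$ and $r(0^-)=u_0$. Suppose that $\nor{r(t_i^-)}1\leq\delta_i$ for $i\leq j$. At time $t_j$, we remove $f_j=\Pi_{\ell\mu_j}r(t_j^-)$ from $r$ and add it to $w$, which does not change $u$. On $[t_j,t_{j+1}]$ we let $Lw=\cN(w)$, and we use the control
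\[
g=-i\beta(t)a^2r,\qquad\beta(t)=\mu_j\psi(\mu_j(t-t_j)).
\]
Thus $Lr+i\beta a^2r=F$, where $F=\cN(w+r)-\cN(w)$. We must show that the solution reaches $t_{j+1}$ with $\nor{r(t_{j+1}^-)}1\leq\delta_j/4$.

\smallskip
\emph{Step 1: the smooth part.} Let $[f]=\nor f1+\mu^{-1}\nor f2$. Then $\sum_{i\leq j}[f_i]\leq C_\ell R$. Use \eqref{bern} below the frequency $\mu^{1/2}$, and Lemma \ref{stri} with $B^{3/4}\subset L^\infty$ above it. This gives
\[
\nor{e^{it\Delta}f}{L^2([0,\tau],L^\infty)}\leq C(\tau^{1/2}\mu^{1/4}+\mu^{-1/8})\nor f1+C\tau^{1/2}\nor f{5/4}\leq C_\ell\mu^{-1/8}[f].
\]
By Duhamel's formula,
\[
\sup_t[w]+\mu^{1/8}\nor w{L^2L^\infty}\leq C_\ell\big(R+\nor w{L^2L^\infty}^2\sup_t[w]\big).
\]
A bootstrap on $\nor w{L^2([0,t],L^\infty)}$ shows that $w$ exists in $H^2$ up to $t_{j+1}$, with $[w]\leq C_\ell R$ uniformly in $j$. In particular $\nor{\partial_tw}0\lesssim\mu$ between the jumps.

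\smallskip
\emph{Step 2: lower order norms of $r$.} Write $\nu=\mu_j$ and $\delta=\delta_j$. By Proposition \ref{cauchy}, we may work on an interval $[t_j,t_*]\subset[t_j,t_{j+1}]$ on which $\nor r1\leq2\delta$. There $\nor F0\lesssim\nor r{L^6}\lesssim\delta$, and so
\begin{equation}\label{r0}
\nor r{L^\infty L^2}\leq\frac\delta{\ell\nu}+\nor F{L^1L^2}\lesssim\frac\delta\nu .
\end{equation}
Interpolation and Lemma \ref{stri} give $\nor r{L^\infty H^{1/2}}+\nor r{L^2B^{1/2}}\lesssim\delta\nu^{-1/2}$. We use \eqref{interp}, and then return to \eqref{r0}, to obtain
\begin{equation}\label{r1}
\nor r{L^2L^6}^2\lesssim\delta^2\nu^{-3/2},\qquad
\nor F{L^1L^2}\lesssim\delta\nu^{-5/4},\qquad
\nor r{L^\infty L^2}\leq\frac{2\delta}{\ell\nu}.
\end{equation}

\smallskip
\emph{Step 3: relative energy.} Let $\mathcal H=E(u)-E(w)-(E'(w),r)$. We have $|2\mathcal H-\nor r1^2|\lesssim\nor r{L^3}^2\lesssim\delta^2/\nu$. Since $e^{-it\Delta}w$ is $C^1$ in $H^2$ and $e^{-it\Delta}r$ is $C^1$ in $L^2$, the last term of $\mathcal H$ can be differentiated. With \eqref{energy} and $\partial_tw=-iE'(w)$, we find
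\[
\frac{d\mathcal H}{dt}=-\beta(-\Delta r+F,a^2r)+(\partial_tw,F-\cN'(w)r).
\]
Here $(-\Delta r,a^2r)=\nor{\nabla(ar)}0^2-\nor{r\nabla a}0^2$ and $\nor{F-\cN'(w)r}0\lesssim\nor r{L^6}^2$. By \eqref{r1}, the right-hand side equals $-\beta\nor{ar}1^2$ up to an error which is $\lesssim\delta^2\nu^{-1/2}$ in $L^1$. Hence, for $t\leq t'$,
\begin{equation}\label{r2}
\nor{r(t')}1^2+2\int_t^{t'}\beta\nor{ar}1^2\leq\nor{r(t)}1^2+\frac{\delta^2}{32}.
\end{equation}
This improves the bound $\nor r1\leq2\delta$, so we may take $t_*=t_{j+1}$.

\smallskip
\emph{Step 4: decay.} Let $Q$ be self-adjoint with principal symbol $q|\xi|$. By \eqref{escape} and G\aa rding's inequality,
\[
c\nor r1^2\leq(i[-\Delta,Q]r,r)+2\nor{ar}1^2+C\nor r0^2 .
\]
Moreover $\frac d{dt}(Qr,r)=(i[-\Delta,Q]r,r)-2(Qr,iF+\beta a^2r)$. Integrate over $I'=[t_j+1/\nu,t_{j+1}-1/\nu]$, where $\beta=\nu$. By \eqref{r1} and \eqref{r2},
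\[
\nu\int_{I'}\nor r1^2\leq C\delta^2+C\nu\delta\big(\ell\nor r{L^\infty L^2}+\nor F{L^1L^2}\big)\leq C_1\delta^2,
\]
with $C_1$ independent of $\ell$. Choose $\ell\geq2+32C_1$. Then $\nor r1^2\leq\delta^2/32$ at some time of $I'$, and \eqref{r2} gives $\nor{r(t_{j+1}^-)}1\leq\delta/4$.

This completes the induction. On $[t_j,t_{j+1}]$ we have $\nor g1\leq C2^{-j}\mu R$, so $g$ extends continuously by $0$ at time $\tau$. As $t\to\tau$, $r(t)$ tends to $0$ in $H^1$, and $w(t)$ converges in $H^2$ because $\sum\nor{f_j}2<\infty$.
\end{proof}

\section{Stability under oscillating perturbations}

In the next statement, $v$ is a wave of large amplitude which is small in a weak sense. The point is that the smallness required is only polynomial in the amplitude.

\begin{prop}\label{stab}
There is an absolute integer $n_0\geq1$ such that the following holds for $D$ large, $0<\eta\leq D^{-n_0}$, $H\geq1/\eta$ and $1/D\leq\tau\leq1$. Let $v,e\in C([0,\tau],H^2)$ and let $W\in C([0,\tau],C^\infty)$ be real, all three vanishing for $t\geq\tau/2$. Let $w\in C([0,\tau],H^2)$ solve $(L+iA)w=Ww+\cN(w)$. Assume that $v,e,W$ are bounded by $H$ in $L^\infty H^2$, that
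\[
\nor W{L^1C^k}+\nor w{L^\infty H^2}\leq D,\qquad\nor w{L^2H^2}\leq1,
\]
and that
\begin{equation}\label{weak}
\nor Z{L^\infty L^\infty}\leq D,\quad\nor Z{L^2H^{-2}}\leq\eta
\qquad\text{for }Z\in\{e,\ v,\ v^2,\ |v|^2v,\ 2\sigma|v|^2-W\}.
\end{equation}
If $\nor{r_0}2\leq H$ and $\nor{r_0-w(0)}{1/2}\leq\eta$, then the solution of
\begin{equation}\label{eqr}
(L+iA)r=\cN(v+r)-e,\qquad r(0)=r_0,
\end{equation}
exists in $C([0,\tau],H^2)$, and
\[
\nor r{L^\infty H^2}\leq H^{O(1)},\qquad\nor{r(\tau)-w(\tau)}2\leq\eta^{1/60}.
\]
\end{prop}

\begin{proof}
None of the exponents $O(1)$ below depends on $n_0$, which is chosen last. The solution exists as long as it is bounded in $H^2$. We work on a compact interval $[0,t_*]$ of existence, where it belongs to $X^2$ by Lemma \ref{lin}.

Let $z=r-w$ and $\cL=L+iA-W-\cN'(w)$. Expanding the cubic term gives $\cL z=F_1+F_2+\cN(z)$, with
\begin{align*}
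F_1&=-e+\cN(v)+(2\sigma|v|^2-W)r+\sigma v^2\bar r+2\sigma v\big(|w|^2+2\re(\bar wz)\big)+\sigma\bar v(w^2+2wz),\\
F_2&=2\sigma(v+w)|z|^2+\sigma(\bar v+\bar w)z^2 .
\end{align*}
The constants of Lemma \ref{lin} for $\cL$ are $D^{O(1)}$.

\smallskip
\emph{Step 1: the critical norm.} Let $\theta=\nor z{L^\infty H^{1/2}}+\nor z{L^4L^6}$. It is continuous in $t_*$ and at most $\eta$ for $t_*=0$. Assume that $\theta\leq\eta^{1/50}$.

Splitting $f$ and $\varphi$ with $\Pi_N$ and using \eqref{alg}, we have
\[
\Big|\int_MZf\varphi\Big|\leq C\big(N^{-1/2}\nor Z{L^\infty}+N^3\nor Z{-2}\big)\nor f{1/2}\nor\varphi{1/2}.
\]
Each term of $F_1$ has the form $Zf$ or $\bar Zf$, with $Z$ as in \eqref{weak} and $\nor f{L^\infty H^{1/2}}\leq CD^2$. The choice $N=\eta^{-1/4}$ yields
\[
\nor{F_1}{L^2H^{-1/2}}\leq D^{O(1)}\eta^{1/8},\qquad\nor{F_1}{L^\infty L^2}\leq D^{O(1)} .
\]
Let $\cL z_1=F_1$ with $z_1(0)=0$. By Lemma \ref{lin}, $\nor{z_1}{X^0}\leq D^{O(1)}\eta^{1/8}$ and $\nor{z_1}{X^{1/2}}\leq D^{O(1)}$. By the same lemma and interpolation, the propagator maps $L^2$ to $H^{3/4}$ with norm $D^{O(1)}(t-t')^{-3/4}$. This is integrable, so $\nor{z_1}{L^\infty H^{3/4}}\leq D^{O(1)}$. Interpolation and \eqref{interp} give
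\[
\nor{z_1}{L^\infty H^{1/2}}\leq D^{O(1)}\eta^{1/24},\qquad\nor{z_1}{L^4L^6}\leq D^{O(1)}\eta^{1/48}.
\]
For $z_2=z-z_1$, we use $\nor{F_2}{L^2L^2}\leq CD\theta^2$ and $\nor{\cN(z)}{L^1H^{1/2}}\leq C\theta^2\nor z{X^{1/2}}$, which follows from \eqref{prod}. We get
\[
\nor{z_2}{X^{1/2}}\leq D^{O(1)}\big(\eta+\theta^2+\theta^2\nor{z_2}{X^{1/2}}\big).
\]
For $n_0$ large the last term is absorbed, and $\theta\leq D^{O(1)}(\eta^{1/48}+\theta^2)\leq\frac12\eta^{1/50}$. By continuity, the bounds $\theta\leq\eta^{1/50}$ and $\nor z{X^{1/2}}\leq D^{O(1)}$ hold as long as the solution exists.

\smallskip
\emph{Step 2: higher norms.} For $s\in\{1,3/2,2\}$, \eqref{alg}, \eqref{prod} and $H^{1/2}\subset L^3$ give
\[
\nor{F_1+F_2}{L^2H^{s-1/2}}\leq H^{O(1)}(1+\nor z{X^{s-1/2}}),\qquad
\nor{\cN(z)}{L^1H^s}\leq C\theta^2\nor z{X^s}.
\]
The cubic term is absorbed again, so $\nor z{X^s}\leq H^{O(1)}(1+\nor z{X^{s-1/2}})$. Thus $\nor z{X^2}\leq H^{O(1)}$, and the solution exists on $[0,\tau]$.

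\smallskip
\emph{Step 3: smoothing.} On $[\tau/2,\tau]$ we have $v=0$ and $F_1=0$, and $\nor{F_2}{L^2H^s}\leq CD\theta\nor z{X^s}$ for $s\in\{1/2,1,3/2,2\}$. Both nonlinear terms are absorbed, so
\[
\nor z{X^s([t,\tau])}\leq D^{O(1)}\nor{z(t)}s\qquad\text{for }t\geq\tau/2 .
\]
For $t\leq7\tau/8$, there is then a time $t'\in[t,t+\tau/8]$ with $\nor{z(t')}{s+1/2}\leq D^{O(1)}\nor{z(t)}s$. We use this three times, starting from $t=\tau/2$ and $s=1/2$. We obtain $\nor{z(\tau)}2\leq D^{O(1)}\eta^{1/50}\leq\eta^{1/60}$.
\end{proof}

\section{Control of the phase}

Let $G_s$ be the Hamiltonian flow of $|\xi|^2$ on $T^*M$, so that the base point of $G_s(x,\xi)$ is $\exp_x(2s\xi)$. Every geodesic visits $\omega_0$ both in the past and in the future. We cover the shell $\{1\leq|\xi|\leq2\}$ by small open sets. This provides $s_*>0$ and finitely many real functions $b_j\in C_0^\infty(T^*M\setminus0)$ and $\chi_j\in C_0^\infty((-s_*,s_*))$ such that:
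\begin{itemize}
\item $\sum b_j^2\geq1$ on the shell, and $\chi_j=1$ near $0$;
\item $G_s(\supp b_j)$ lies above $\omega_0$ for every $s\in\supp\chi_j'$.
\end{itemize}
For a function $Y$ on $M$, also viewed as a function on $T^*M$, define
\begin{equation}\label{defR}
\varrho_Y(s,x)=\sum_j\chi_j(s)^2\int_{T_x^*M}(b_j^2Y)\big(G_{-s}(x,\xi)\big)\,d\xi,\qquad
\cR Y=2\int\varrho_Y(s,\cdot)\,ds .
\end{equation}
The phases that we shall produce are the functions $\sigma\cR Y$ with $Y\geq1$.

\subsection{A wave with prescribed intensity}

\begin{lemma}\label{wave}
Let $K$ be large, $0<h\leq1/K$, and let $Y\geq1$ be smooth with $\nor Y{C^k}\leq K$. There is a smooth function $V(s,x)$, compactly supported in $|s|<s_*$, with $V=\Pi_{C/h}V$ and
\begin{gather*}
\nor V{L^\infty L^\infty}\leq K^{O(1)}|\log h|,\qquad
\nor{(1-a)(i\partial_s+h\Delta)V}{L^\infty H^2}\leq K^{O(1)}h^2,\\
\nor Z{L^2H^{-2}}\leq K^{O(1)}h\qquad\text{for }Z\in\{V,\ V^2,\ |V|^2V,\ |V|^2-\varrho_Y\}.
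\end{gather*}
\end{lemma}

\begin{proof}
Let $\Pi=\Pi_{C/h}$, where $|\xi|<C/2$ on the supports of the $b_j$. Set
\[
J_j(s)=e^{ish\Delta}\,\Pi\Op_h(\sqrt Y\,b_j)\,\Pi .
\]
The semiclassical calculus and Egorov's theorem \cite[Chapters 11, 14 and 15]{Zwo} give the following facts, uniformly for $|s|\leq s_*$.
\begin{enumerate}
\item[(i)] $J_j$ is bounded on $L^2$ by $K^{O(1)}$.
\item[(ii)] $J_jJ_j^*-\Op_h((b_j^2Y)\circ G_{-s})$ has norm at most $K^{O(1)}h$ between the semiclassical spaces $H_h^{-2}$ and $H_h^2$.
\item[(iii)] For $s\in\supp\chi_j'$, the operator $(1-a)J_j(s)$ has norm at most $K^{O(1)}h^4$ from $L^2$ to $H^2$.
\end{enumerate}
These are expansions to a fixed order. They involve a fixed number $k$ of derivatives of the symbols, and $\nor{\sqrt Yb_j}{C^k}\leq K^{O(1)}$. Since $\nor{\delta_x}{H_h^{-2}}^2\leq Ch^{-3}$, (ii) gives for the kernel on the diagonal
\begin{equation}\label{diag}
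(2\pi h)^3(J_jJ_j^*)(x,x)=\int_{T_x^*M}(b_j^2Y)\big(G_{-s}(x,\xi)\big)\,d\xi+O(K^{O(1)}h).
\end{equation}

Let $\zeta_j$ be independent standard complex Gaussian vectors in the range of $\Pi$, and
\[
V(s)=(2\pi h)^{3/2}\sum_j\chi_j(s)J_j(s)\zeta_j .
\]
We check that each bound holds with probability tending to $1$ as $h\to0$.

The range of $\Pi$ has dimension $O(h^{-3})$, so we may assume $\nor{\zeta_j}0\leq h^{-2}$. The second bound then follows from (iii), and $V$ is Lipschitz in $(s,x)$ with constant $h^{-O(1)}$. By \eqref{diag}, each $V(s,x)$ is a centred Gaussian variable of variance at most $K^{O(1)}$. It exceeds $K^{O(1)}|\log h|$ with probability at most $e^{-|\log h|^2}$. A union bound over a net of $h^{-O(1)}$ points gives the first bound.

Let $p(V)$ be one of $V$, $V^2$, $|V|^2V$, $|V|^2$. The Gaussian Poincar\'e inequality $\operatorname{Var}F\leq C\,\EE|\nabla F|^2$ and (i) give, for each $s$ and $l$,
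\[
\operatorname{Var}\int_Mp(V)e_l\leq K^{O(1)}h^3\,\EE\nor{(1+|V|^2)e_l}0^2\leq K^{O(1)}h^3 .
\]
Summing with the weights $\Lambda_l^{-4}$, we get $\EE\nor{p(V)-\EE p(V)}{L^2H^{-2}}^2\leq K^{O(1)}h^3$. The first three functions $p(V)$ have mean zero, because $V$ and $iV$ have the same law. By \eqref{diag}, $\EE|V|^2=\varrho_Y+O(K^{O(1)}h)$. Markov's inequality gives the last bound.
\end{proof}

\subsection{Multiplication by a phase}

\begin{prop}\label{kick}
Let $K$ be large, let $Y\geq1$ be smooth with $\nor Y{C^k}\leq K$, and let $\Phi=\sigma\cR Y$. There is a map $\cK$ on the ball $\{\nor f2\leq K\}$, continuous for the $L^2$ norm, such that $f$ is steered to $\cK f$ in time at most $1/K$ at cost $K^{O(1)}$, and
\[
\nor{\cK f-e^{-i\Phi}f}0\leq\frac1K,\qquad
\nor{\cK f}2\leq C\nor Y{C^k}^2\nor f2+\frac1K .
\]
\end{prop}

\begin{proof}
Let $\tau=K^{-11}$ and $h=\tau/(4s_*\nu)$, where the integer $\nu\geq1$ is chosen below. We repeat $\nu$ times the wave of Lemma \ref{wave}. With $s_l(t)=t/h-(2l+1)s_*$, set
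\[
v(t)=\frac1{\sqrt{\nu h}}\sum_{l=0}^{\nu-1}V(s_l(t)),\qquad
W(t)=\frac{2\sigma}{\nu h}\sum_{l=0}^{\nu-1}\varrho_Y(s_l(t)),\qquad e=(1-a)Lv .
\]
The terms of each sum have disjoint supports in $(0,\tau/2)$. We have $\int W\,dt=\Phi$ and $1+\nor W{L^1C^k}\leq C\nor Y{C^k}$.

Let $\gamma$ be continuous and piecewise affine on $[-\tau,2\tau]$, equal to $0$ at both ends and to $1$ on $[0,\tau]$. Starting from $u(-\tau)=f$, apply the control
\[
g=aLv-i\gamma A(u-v),
\]
and set $\cK f=u(2\tau)$. On $[-\tau,0]$ this switches the damping on. Corollary \ref{local} gives $\nor{u(0)}2\leq C\nor f2$ and $\nor{u(0)-f}0\leq CK^{-8}$.

On $[0,\tau]$, the function $r=u-v$ solves \eqref{eqr}. Let $w$ solve $(L+iA)w=Ww+\cN(w)$ with $w(0)=u(0)$. By Corollary \ref{local},
\[
\nor w{L^\infty H^2}\leq C\nor Y{C^k}^2\nor f2\leq CK^3,\qquad
\nor{w(\tau)-e^{-i\Phi}f}0\leq CK^{-2}.
\]
In particular $\nor w{L^2H^2}\leq1$. The product $\nu h=\tau/(4s_*)$ does not depend on $\nu$. So Lemma \ref{wave} gives \eqref{weak} with
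\[
D=K^{n_1}|\log h|^3,\qquad\eta=K^{n_1}h,
\]
where $n_1\geq11$ is absolute and independent of $\nu$. Choose $\nu$ so that $K^{-n_2}/2\leq h\leq K^{-n_2}$. For a large absolute $n_2$, we have $\eta\leq D^{-n_0}$ and $\eta^{1/60}\leq K^{-2}$, and Proposition \ref{stab} applies with $H=h^{-3}$. Hence $\nor{u(\tau)-w(\tau)}2\leq K^{-2}$.

Switching the damping off on $[\tau,2\tau]$ multiplies the $H^2$ norm by at most $C$, and changes the state by at most $CK^{-2}$ in $L^2$. This proves the two estimates. The cost is at most $C(\nor{Lv}{L^\infty H^1}+\nor{u-v}{L^\infty H^2})\leq K^{O(1)}$.

Finally, $v$ and $\gamma$ do not depend on $f$, and the solutions are uniformly bounded in $L^\infty$. The $L^2$ estimate for the difference of two of them shows that $\cK$ is continuous.
\end{proof}

\subsection{Choice of the phase}

We need a phase which removes the low frequencies without making the linear evolution focus.

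\begin{prop}\label{screen}
Let $0<\eps\leq1/100$. There is $\mu_0=\mu_0(M,\omega,\eps)$ such that, for $\mu\geq\mu_0$ and $u_0\in H^2$, one can find a smooth $Y\geq1$ with $\nor Y{C^k}\leq\mu^{k+2}$ for which $\Phi=\sigma\cR Y$ and $f=\Pi_{\mu^{1+6\eps}}(e^{-i\Phi}u_0)$ satisfy
\begin{align}
\nor{e^{-i\Phi}}{-2}&\leq\mu^{-1},\label{s1}\\
\sup_{0\leq t\leq1}\nor{S(t)f}{L^\infty}&\leq\mu^{12\eps}\nor{u_0}2,\label{s2}\\
\nor{e^{-i\Phi}u_0-f}{1/2}&\leq\mu^{-1}\nor{u_0}2.\label{s3}
\end{align}
\end{prop}

\begin{proof}
We use the properties of $\cR$ proved in Lemma \ref{average} of the Appendix. We may assume $\nor{u_0}2=1$. Constants may depend on $\eps$. An event is called \emph{likely} if its probability tends to $1$ as $\mu\to\infty$, uniformly in $u_0$. With independent standard real Gaussian variables $\zeta_j$, set
\[
\alpha=\mu^{-3/2+2\eps},\qquad
Y'=\alpha\sum_j\zeta_j\Lambda_j^{1-\eps}e^{-\Lambda_j^2/\mu^2}e_j,\qquad
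Y=\mu^{1+3\eps}+Y',\qquad\Phi'=\sigma\cR Y' .
\]
Let $N=\mu^{1+6\eps}$, and fix an integer $m\geq\max(k,5/\eps)$.

\smallskip
\emph{Step 1: size of $Y$.} By \eqref{bern}, a derivative of order $j$ of $Y'$ at a point has standard deviation at most $C\mu^{j+1+\eps}$. Thus $\EE\nor{Y'}{W^{j,p}}\leq C_{j,p}\mu^{j+1+\eps}$. We use
\[
\nor\varphi{L^\infty}\leq C\nor\varphi{L^p}^{1-3/p}\nor\varphi{W^{1,p}}^{3/p}
\]
with $p$ large, and Markov's inequality. It is therefore likely that $\nor{Y'}{C^j}\leq\mu^{j+1+2\eps}$ for all $j\leq m$. In that case $Y\geq1$, $\nor Y{C^k}\leq\mu^{k+2}$ and $\nor{\Phi'}{C^m}\leq\mu^{m+2}$.

\smallskip
\emph{Step 2: the mean of $e^{-i\Phi}$.} Fix $x$. If each $\zeta_j$ is replaced by
\[
c_j=\alpha^{-1}\Lambda_j^{\eps-1}e^{-\Lambda_j^2/\mu^2}e_j(x),
\]
then $Y'$ becomes $p_x=e^{-2\Lambda^2/\mu^2}\delta_x$. By the lower bound for the heat kernel, $p_x$ is positive and $p_x\geq c\mu^3$ on $B(x,1/\mu)$. Lemma \ref{average}(iii) gives $\cR p_x(x)\geq c\mu^2$, while $\sum c_j^2\leq C\alpha^{-2}\mu^{1+2\eps}$ by \eqref{bern}. By the Cauchy--Schwarz inequality, $\operatorname{Var}\Phi(x)\geq c\alpha^2\mu^{3-2\eps}=c\mu^{2\eps}$. Since $\Phi(x)$ is Gaussian,
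\begin{equation}\label{mean}
|\EE e^{-i\Phi(x)}|\leq\exp(-c\mu^{2\eps}).
\end{equation}

\smallskip
\emph{Step 3: concentration.} By Lemma \ref{average}(ii), adding a sequence $c\in\ell^2$ to $\zeta$ changes $\Phi$ by at most $C\alpha\nor c{\ell^2}$ in $L^2$. For $\varphi\in L^2$, the variables $F=\int\Phi\varphi$ and $F=\int e^{-i\Phi}\varphi$ are therefore Lipschitz along $\ell^2$, with constant $l=C\alpha\nor\varphi0$. Gaussian concentration \cite[Section 4.5]{Bog} gives
\begin{equation}\label{conc}
\mathbb P\big(|F-\EE F|>\lambda l\big)\leq4e^{-c\lambda^2}\qquad(\lambda>0).
\end{equation}
Taking $\varphi=e_j$ and using \eqref{mean}, we get $\EE\nor{e^{-i\Phi}}{-2}^2\leq C\alpha^2$. So \eqref{s1} is likely.

For $t\leq1$, $S(t)$ is uniformly bounded on $H^1$ and $H^2$. Agmon's inequality $\nor\varphi{L^\infty}^2\leq C\nor\varphi1\nor\varphi2$ shows that $S(t)\Pi_N$ maps $L^2$ to $L^\infty$ with norm at most $CN^{3/2}$. Hence $S(t)f(x)=\int e^{-i\Phi}\varphi_{t,x}$, where $\varphi_{t,x}$ is deterministic and $\nor{\varphi_{t,x}}0\leq CN^{3/2}$. For this variable $l\leq C\mu^{11\eps}$, and the mean is negligible by \eqref{mean}. Moreover $S(t)f(x)$ is always Lipschitz in $(t,x)$ with constant $CN^4$. By \eqref{conc} and a union bound over a net of $\mu^{O(1)}$ points, \eqref{s2} is likely.

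\smallskip
\emph{Step 4: frequency localisation.} Let $N_1=\mu^{1+\eps}$. By \eqref{bern} and \eqref{conc}, $\Pi_{N_1}\Phi'(x)$ and $N_1^{-1}\nabla\Pi_{N_1}\Phi'(x)$ have standard deviation at most $C\alpha N_1^{3/2}=C\mu^{7\eps/2}$. On the event of Step 1,
\[
\nor{(1-\Pi_{N_1})\Phi'}2\leq CN_1^{2-m}\mu^{m+2}\leq1 .
\]
Arguing as in Step 1, we find that $\nor{\Phi'}{L^\infty}\leq\mu^{4\eps}$ is likely.

Put $N_2=\mu^{1+5\eps}$. Interpolation with the $C^m$ bound gives $\nor{\Phi'}{C^j}\leq CN_2^j$ for $1\leq j\leq m$. The same holds for $\Phi=\Phi'+\sigma\mu^{1+3\eps}\cR1$, and so for $e^{-i\Phi}$. It follows that
\[
\nor{(1-\Pi_N)(e^{-i\Phi}\Pi_{N_2}u_0)}{1/2}\leq CN^{1/2-m}N_2^m\leq C\mu^{-4}.
\]
The function $e^{-i\Phi}(1-\Pi_{N_2})u_0$ is $O(N_2^{-2})$ in $L^2$ and $O(N_2^{-1})$ in $H^1$, hence $O(N_2^{-3/2})$ in $H^{1/2}$. Thus \eqref{s3} is likely too. For $\mu\geq\mu_0$, some realisation has all the required properties.
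\end{proof}

\section{Global controllability}\label{sglob}

\subsection{Control to a neighbourhood of $0$}

\begin{prop}\label{approx}
For $K$ large, every $u_0$ with $\nor{u_0}2\leq K$ can be steered, in time at most $2/K$ and at cost $K^{O(1)}$, to a state of $H^2$ norm at most $1/K$.
\end{prop}

\begin{proof}
Take the absolute constant $\eps=1/(1000n_0)$, and define $\mu$ by $K=\mu^\eps$. Let $Y,\Phi,f$ be given by Proposition \ref{screen}. Apply Proposition \ref{kick} with the parameter $\mu^n$, and then switch the damping on during a time $\mu^{-n}$. If the absolute exponent $n$ is large, we reach a state $u_*$ with
\[
\nor{u_*}2+\nor{e^{-i\Phi}u_0}2\leq\mu^{2k+5},\qquad
\nor{u_*-e^{-i\Phi}u_0}0\leq\mu^{6k+16-n}.
\]
For $n$ large, interpolation and \eqref{s3} give $\nor{u_*-f}{1/2}\leq2\mu^{\eps-1}$.

We reset the time to $0$ and use the control $g=-iAu$ during the time $\tau=1/K$. Let $\chi$ be smooth, with values in $[0,1]$, $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. Set
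\[
v=\chi(t/\tau)S(t)f,\qquad e=(L+iA)v=i\tau^{-1}\chi'(t/\tau)S(t)f .
\]
Then $r=u-v$ solves \eqref{eqr}, with $r_0=u_*-f$. By \eqref{s2}, $|S(t)f|\leq\mu^{13\eps}$. By Lemma \ref{lin} with $s=-1/2$, \eqref{alg} and \eqref{s1},
\[
\nor{S(t)f}{L^2L^2}\leq C\nor f{-1/2}\leq C\nor f{-2}^{1/4}\nor f0^{3/4}\leq C\mu^{\eps-1/4}.
\]
So Proposition \ref{stab} applies with
\[
W=w=0,\qquad D=\mu^{40\eps},\qquad\eta=\mu^{-1/8},\qquad H=\mu^{2k+6}.
\]
The control is bounded by $\mu^{O(1)}=K^{O(1)}$ in $H^1$, and $\nor{u(\tau)}2\leq\mu^{-1/480}\leq K^{-2}$. It remains to switch the damping off during a time $K^{-2}$.
\end{proof}

\subsection{Control near $0$}

Linearising at $0$ would give a neighbourhood which is exponentially small in the control time. We use the phase a second time to obtain one of polynomial size.

\begin{prop}\label{exact}
There is an absolute exponent $n$ such that, for $K$ large, every $u_0$ with $\nor{u_0}2\leq K^{-n}$ can be steered to $0$ in time at most $3/K$ at cost $K^{O(1)}$.
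\end{prop}

\begin{proof}
Let $\tau=1/K$, and let $\gamma\in C_0^\infty((0,\tau),[0,1])$ equal $1$ on the middle third. Denote by $\cS$ the propagator of $L+i\gamma A$ from $0$ to $\tau$. By Lemma \ref{lin} and duality, $\cS$ and $\cS^*$ are bounded on $L^2$ and $H^2$ uniformly in $K$, and
\begin{equation}\label{smooth}
\nor\cS{H^{-2}\to H^2}+\nor{\cS^*}{H^{-2}\to H^2}\leq CK^4 .
\end{equation}

Let $f,y$ be small in $H^2$. Solve $L\Psi=i\gamma A\Psi$ backwards from $\Psi(\tau)=y$. This is the adjoint problem, so $\Psi(0)=\cS^*y$. Since $\overline\Psi(\tau-t)$ solves a forward damped equation, $\nor\Psi{L^\infty H^2}\leq C\nor y2$. Then solve, by contraction in $C([0,\tau],H^2)$,
\[
(L+i\gamma A)z=\cN(\Psi+z),\qquad z(0)=f-\cS^*y .
\]
The function $\Psi+z$ solves \eqref{nls} with $g=i\gamma A(\Psi-z)$. It steers $f$, at cost $C$, to a state
\begin{equation}\label{Gamma}
\Gamma(f,y)=y+\cS(f-\cS^*y)+O_{H^2}\big((\nor f2+\nor y2)^3\big).
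\end{equation}
On small balls of $H^2$, the map $\Gamma$ is continuous for the $L^2$ norms, by the $L^2$ estimate for differences.

Let $\mu=K^9$. Take $Y$ and $\Phi$ from Proposition \ref{screen} with $\eps=1/100$; among \eqref{s1}--\eqref{s3}, only \eqref{s1} is used. Set $K_1=\mu^{2k+5}$ and $\rho=K_1^{-7}$. Let $\cK$ be the map of Proposition \ref{kick} with the parameter $\rho^{-2}$. Assume $\nor{u_0}2\leq\rho^2$, which defines $n$. For $\nor y2\leq\rho$, put
\[
y'=e^{i\Phi}\cS^*y,\qquad f_1=\Gamma(u_0,y'),\qquad f_2=\cK f_1,\qquad f_3=\Gamma(f_2,y).
\]
Then $\nor{y'}2+\nor{f_1}2\leq CK_1\rho$ and $\nor{f_2}2\leq K_1^2\rho$. So these states are well defined, and both cubic remainders in \eqref{Gamma} are at most $CK_1^6\rho^3\leq\rho^2$. The state $u_0$ is steered to $f_3$ in time at most $3/K$ at cost $K^{O(1)}$.

By \eqref{alg} and \eqref{s1}, $\nor{y'}{-2}\leq C\rho/\mu$. Using \eqref{smooth}, \eqref{Gamma} and Proposition \ref{kick}, we obtain in turn
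\[
\nor{f_1-y'}0\leq CK^4\frac\rho\mu,\qquad
\nor{f_2-\cS^*y}0\leq CK^4\frac\rho\mu,\qquad
\nor{f_3-y}2\leq CK^8\frac\rho\mu\leq\rho .
\]
The map $y\mapsto y-f_3$ thus sends the ball $\{\nor y2\leq\rho\}$ into itself. This ball is convex and compact in $L^2$, and the map is continuous for that topology. By Schauder's theorem it has a fixed point, at which $f_3=0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $K=C_0(R+1/T)$ with $C_0$ large. Apply Proposition \ref{reg} with $\mu$ equal to a large absolute power of $K$. It steers $u_0$, in time at most $1/K$, to a state of $H^2$ norm at most $K^{O(1)}$. Proposition \ref{approx}, applied with a larger absolute power of $K$, takes this state into the ball of Proposition \ref{exact}. The latter then steers it to $0$. The total time is at most $6/K\leq T/2$, and the cost is $K^{O(1)}$.

Do the same with $\overline{u_1}$. Equation \eqref{nls} is invariant under $(u,g)\mapsto(\bar u(T-t),\bar g(T-t))$, so this gives a control from $0$ to $u_1$ ending at time $T$. Between the two parts we take $u=g=0$. The resulting control is continuous in $H^1$ and supported in $\supp a\subset\omega$. Uniqueness of the solution follows from Proposition \ref{cauchy}. \qed

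\section{Necessity of a polynomial cost}

\begin{proof}[Proof of Theorem \ref{lower}]
The first point follows from $|\frac d{dt}\nor u0|\leq\nor g0$, since a constant has the same norm in $L^2$ and in $H^1$.

For the second, choose a real $\varphi\in C_0^\infty(M\setminus\overline\omega)$ with $\varphi u_0\neq0$. The equation gives
\[
\Big|\frac d{dt}\nor{\varphi u}0^2\Big|\leq4\nor{\nabla\varphi}{L^\infty}\nor{\varphi u}0\nor{\nabla u}0 .
\]
As $u(T)=0$, we get $\sup_t\nor{\nabla u}0\geq c/T$, and so $\sup_tE(u)\geq c/T^2$. On the other hand, \eqref{energy} gives
\[
\frac d{dt}E(u)\leq\nor{\nabla g}0\nor{\nabla u}0+\nor g{L^4}\nor u{L^4}^3\leq C\nor g1(1+E(u))^{3/4}.
\]
Hence $cT^{-1/2}\leq(1+E(u_0))^{1/4}+CT\|g\|$, which proves the claim for small $T$.

For the third, choose $\varphi\in C_0^\infty(M\setminus\overline\omega)$ with $(u_0,\varphi)=1$. All the functions $\Delta^j\varphi$ vanish on $\overline\omega$, so Taylor's formula gives $\nor{e^{it\Delta}\varphi}{L^2(\overline\omega)}\leq C_nt^n$. By Duhamel's formula,
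\[
1\leq\int_0^T\nor g0\nor{e^{it\Delta}\varphi}{L^2(\overline\omega)}\,dt\leq C_nT^{n+1}\|g\| .\qedhere
\]
\end{proof}

\appendix
\section{An averaging estimate}

The operator $\cR$ of \eqref{defR} gains almost one derivative, even in the presence of conjugate points. This is a form of the velocity averaging lemma of \cite{GLPS}. We give a direct proof.

\begin{lemma}\label{average}
\begin{enumerate}
\item[(i)] $\cR$ is bounded on $C^m$, $H^m$ and $H^{-m}$ for every integer $m\geq0$.
\item[(ii)] $\cR$ is bounded from $H^{-1+\eps}$ to $L^2$ for every $\eps>0$.
\item[(iii)] If $Y\geq0$ is continuous and $\mu$ is large, then $\cR Y(x)\geq c\mu^{-1}\inf_{B(x,1/\mu)}Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\cR$ and its adjoint are built from a pull-back to $T^*M$, compactly supported cut-offs, composition with $G_{\pm s}$, and integration in $\xi$ and $s$. This gives (i). For (iii), keep only the region $|s|\leq1/(5\mu)$, $1\leq|\xi|\leq2$ in \eqref{defR}.

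We turn to (ii). The flow preserves the Liouville measure, so $f\mapsto f\circ G_{-s}$ is a unitary group $e^{-is\mathcal G}$ on $L^2(T^*M)$. Let $\beta\in C_0^\infty(T^*M\setminus0)$ be a real function of $|\xi|$, equal to $1$ on the supports of the $b_j$. Then
\[
\langle\cR Y,\varphi\rangle=2\sum_j\big\langle\widehat{\chi_j^2}(\mathcal G)(b_j^2Y),\beta\varphi\big\rangle_{L^2(T^*M)} .
\]
For a small $s_1>0$, let $\vartheta(s)=e^{-|s|}(1-|s|/s_1)_+$. Its Fourier transform is a positive multiple of the convolution of $(1+\lambda^2)^{-1}$ with a Fej\'er kernel. Thus $\widehat\vartheta(\lambda)\geq c(1+\lambda^2)^{-1}$, and $|\widehat{\chi_j^2}|\leq C\widehat\vartheta$. By the spectral theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|\langle\cR Y,\varphi\rangle|\leq C\sum_jI_{b_j^2}(Y)^{1/2}I_\beta(\varphi)^{1/2},\qquad
I_b(Y)=\big\langle\widehat\vartheta(\mathcal G)(bY),bY\big\rangle .
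\end{equation}

The form $I_b$ involves only short geodesics:
\[
I_b(Y)=\int\vartheta(s)\int_{T^*M}b(x,\xi)\,b(G_{-s}(x,\xi))\,Y(\exp_x(-2s\xi))\,\overline{Y(x)}\,d\xi\,dx\,ds .
\]
For $s_1$ small, we can take $y=\exp_x(-2s\xi)$ as a variable in place of $\xi$. So $I_b$ is the quadratic form of the self-adjoint operator with kernel
\[
\Theta(x,y)=J(x,y)\int\frac{\vartheta(s)}{|2s|^3}\,
b\Big(x,-\frac{\exp_x^{-1}y}{2s}\Big)\,b\Big(y,\frac{\exp_y^{-1}x}{2s}\Big)\,ds,
\]
where $J$ is a smooth Jacobian. On the support of the integrand, $|s|$ is comparable to $d=d(x,y)$. Hence $|\Theta|\leq Cd^{-2}$ and $|\nabla_x\Theta|\leq Cd^{-3}$.

Cut $\Theta$ smoothly into pieces on which $d\approx2^{-l}$. By Schur's test, the $l$-th piece has norm $O(2^{-l})$ on $L^2$, and $O(1)$ from $L^2$ to $H^1$. So $\Theta$ maps $L^2$ to $H^{2r}$ for every $0<r<1/2$. By self-adjointness and interpolation it maps $H^{-r}$ to $H^r$, and $I_b(Y)\leq C\nor Y{-r}^2$.

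By \eqref{cs}, $\cR$ maps $H^{-r}$ to $H^r$. Interpolating with its boundedness on $H^{-m}$, we find that it maps $H^{-2rm/(r+m)}$ to $L^2$. Taking $r$ close to $1/2$ and $m$ large proves (ii).
\end{proof}

\end{document}
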